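\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Pb}{\operatorname{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\al}{\bar{\alpha}}

\title{The posterior contraction rate of Dirichlet and Pitman--Yor process kernel mixtures at an arbitrary density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study density estimation on $\R^D$ under a Dirichlet or Pitman--Yor process location mixture prior with a random bandwidth. The existing theory bounds the posterior contraction rate from above, under sufficient conditions on the sampling density. We determine the rate itself, from above and from below and up to a logarithmic factor, at every density that meets two weak integrability conditions. In the Hellinger metric it solves $\N(\eps)=n\eps^2$, where $\N$ is an explicit time--bandwidth product of the density. The rate depends neither on the discount parameter nor on the kernel, within a class containing the Gaussian, and the lower bound holds for every data set. We deduce necessary and sufficient conditions for the rate $n^{-\beta/(2\beta+D)}$ and for the nearly parametric rate. For light-tailed densities, the latter conditions are the same in all $L^p$-metrics.
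\end{abstract}

\section{Introduction}

Suppose that a density $f_0$ on $\R^D$ is estimated from i.i.d.\ observations, with a prior obtained by convolving a kernel of random bandwidth with a random discrete distribution. This construction, due to Ferguson~\cite{F} and Lo~\cite{Lo}, is the standard Bayesian density estimator. Its theory of rates is a sequence of upper bounds. Ghosal and van der Vaart~\cite{GV01,GV07} treated normal mixtures and twice differentiable densities. Kruijer \emph{et al.}~\cite{KRV} and Shen \emph{et al.}~\cite{STG} proved adaptation to H\"older smoothness. Scricciolo~\cite{S} considered Pitman--Yor and normalized inverse-Gaussian mixing, general supersmooth kernels, analytic and Sobolev densities, and $L^p$-metrics.

Besides smoothness, the adaptation theorems require light tails and side conditions, such as monotonicity or integrability of the ratios $f_0^{(j)}/f_0$. They do not say how fast the posterior actually contracts at a given density, nor which conditions are needed. The 2012 preprint~\cite{S} contains three statements on this point. It conjectures that a positive discount parameter makes the rate sub-optimal at Sobolev densities. It conjectures that sub-exponential tails are necessary for a nearly parametric rate. It also suggests that the kernel is immaterial.

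This article finds the rate at an essentially arbitrary density. To $f_0$ and an accuracy $\eps$ we attach a volume $V(\eps)$ and a frequency $\Lambda(\eps)$. The first is the least volume that holds all but $\eps^2$ of the mass. The second is the least $\lambda$ such that, up to an error $\eps^2$, the function $\sqrt{f_0}$ has no frequencies above $\lambda$ and $f_0$ does not halve over a distance $1/\lambda$. Theorem~\ref{main} states that the Hellinger distance from $f_0$ to a posterior draw is, up to a power of $\log n$ in both directions, the solution of
\[
V(\eps)\,\Lambda(\eps)^D=n\eps^2 .
\]
No smoothness, positivity or shape is assumed, and the tails may be polynomial of any order. Since the prior does not appear in the equation, the discount parameter costs at most a logarithmic factor, contrary to the first conjecture. The second conjecture is true in the Hellinger metric. The third statement holds, density by density, over an explicit class of kernels. The equation also yields the exact set of densities at which a prescribed rate is attained, that is, the maxiset in the sense of Kerkyacharian and Picard~\cite{KP}.

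For Gaussian process priors, the concentration function of van der Vaart and van Zanten~\cite{VZ} plays a comparable role, with lower bounds due to Castillo~\cite{C}. We know of no counterpart for mixture priors. Upper bounds that depend on the tails were obtained by Naulet and Rousseau~\cite{NR} for signed mixtures in regression. Ma \emph{et al.}~\cite{MWY} give two-sided worst-case bounds for approximating a Gaussian mixture by a finite one of the same variance. Nguyen~\cite{Ng} studies, qualitatively, which densities are Kullback--Leibler limits of finite Gaussian mixtures.

The proof has three parts. The first is an approximation result, Theorem~\ref{approx}: for every density, $V\Lambda^D$ is essentially the number of components needed to reach Hellinger accuracy $\eps$. Its direct half uses the iterated deconvolution of~\cite{KRV}, superkernels as in~\cite{D,S}, and lattice sampling as in~\cite{HR,NR}. What is new is that these are applied to the square of a band-limited approximation of $\sqrt{f_0}$, that positivity is controlled by one first-order modulus, and that a converse holds. The second part shows that the posterior does not undersmooth, because a few atoms of a Pitman--Yor process carry a fixed share of the mass of any set. This replaces the usual sieve. The idea of bounding the bandwidth under the posterior, instead of the prior, is used for consistency by Bariletto and Walker~\cite{BW}. The third part is an anti-concentration inequality for the posterior, valid for all data.

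We do not identify the powers of $\log n$. Matrix-valued or component-specific bandwidths and the normalized inverse-Gaussian process are not covered.

Section~\ref{sec:model} describes the model, Section~\ref{sec:main} states the main theorem and Section~\ref{sec:classes} draws its consequences. Estimates for the Pitman--Yor process are given in Section~\ref{sec:PY}. Section~\ref{sec:proof} contains the approximation results and the proof of the main theorem. The remaining proofs and some auxiliary lemmas are in the Appendix.

\subsection{Notation}
For non-negative integrable functions, $h(f,g):=\|\sqrt f-\sqrt g\|_2$. Thus $h^2(f,g)\le\|f-g\|_1$, and $\|f-g\|_1\le2h(f,g)$ for densities. We write $\hat f(t):=\int e^{it\cdot x}f(x)\dd x$ and $K_\sigma:=\sigma^{-D}K(\cdot/\sigma)$. The standard normal density is $\phi$, and $|A|$ is the Lebesgue measure of $A$. Balls are closed.

The symbol $\lesssim$ hides a constant. The letter $\ell$ stands for a factor $(\log(4/\eps))^C$, where $\eps\le1/2$ is the accuracy at hand, and $L$ stands for a factor $(\log n)^C$. Constants $C$ depend only on the fixed ingredients of a statement and may change at each occurrence. Factors with a subscript, such as $L_0$, do not change. Statements involving $n$ are meant for large $n$.

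\section{Model description}\label{sec:model}

The model is $f_{F,\sigma}:=F*K_\sigma$. Under the prior $\Pi$, the bandwidth $\sigma\sim G$ is independent of $F\sim\mathrm{PY}(c,d,\al)$, where $d\in[0,1)$, $c>-d$ and $\al$ is a non-atomic probability measure on $\R^D$. That is, $F=\sum_jW_j\delta_{Z_j}$ with $W_j=V_j\prod_{i<j}(1-V_i)$, where $V_j\sim\mathrm{Beta}(1-d,c+jd)$ and $Z_j\sim\al$ are all independent. The case $d=0$ is the Dirichlet process.

The data $X^{(n)}=(X_1,\dots,X_n)$ are i.i.d.\ from $P_0$, with density $f_0$. The posterior \emph{contracts at rate} $r_n$ in a metric if, for some $C$, the posterior mass of the ball of radius $Cr_n$ around $f_0$ tends to one in probability.

Let $\G$ be the class of densities $K$ that satisfy, for some $a>0$,
\begin{itemize}
\item[(G1)] \emph{Smoothness}: $\int e^{|t|^a}|\hat K(t)|^2\dd t<\infty$;
\item[(G2)] \emph{Score}: $\int_{\{K>0\}}e^{|\nabla\log K|^a}K<\infty$;
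\item[(G3)] \emph{Tails}: $\int e^{|x|^a}K(x)\dd x<\infty$.
\end{itemize}
Condition (G1) says that $K$ belongs to one of the supersmooth classes of~\cite{S}. Under it we always use the smooth version of $K$.

\begin{example}
The Gaussian, logistic, hyperbolic secant and Gumbel densities are in $\G$. So is the compactly supported density proportional to $\exp(-1/(1-|x|^2))$ on the unit ball. Neither symmetry nor strict positivity is required.
\end{example}

For any density $f$, define the \emph{Fourier tail} and the \emph{halving modulus}
\[
\tau_f(\lambda):=\frac1{(2\pi)^D}\int_{|t|>\lambda}\big|\widehat{\sqrt f}(t)\big|^2\dd t,\qquad
\omega_f(s):=\sup_{|y|\le s}\int[f(x)-2f(x+y)]^+\dd x .
\]
For $\eps>0$, put
\[
\Lambda_f(\eps):=\inf\{\lambda>0:\tau_f(\lambda)\vee\omega_f(1/\lambda)\le\eps^2\},\qquad
V_f(\eps):=\inf\Big\{|A|:\int_{A^c}f\le\eps^2\Big\}.
\]
Both functions are non-increasing. For $\eps<1$, both infima are finite, positive and attained. The \emph{time--bandwidth product} of $f$ is
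\[
\N_f(\eps):=V_f(\eps)\,\Lambda_f(\eps)^D .
\]
The name refers to the classical count of degrees of freedom of Landau and Pollak~\cite{LP}. The halving modulus accounts for the positivity of the mixing weights. We drop the subscript when $f=f_0$ and set
\begin{equation}\label{rate}
\eps_n:=\inf\{\eps>0:\N(\eps)\le n\eps^2\}.
\end{equation}
Then $\eps_n\to0$ and, by monotonicity,
\begin{equation}\label{basic}
0<\N(1/2)\le\N(2\eps_n)\le4n\eps_n^2,\qquad \N(\eps_n/2)>n\eps_n^2/4 .
\end{equation}
In particular $\eps_n\gtrsim n^{-1/2}$.

\section{Posterior contraction rates for kernel mixtures}\label{sec:main}

We work under the following assumptions.
\begin{itemize}
\item[$(\mathrm A_0)$] $G$ has a Lebesgue density that is at least $\exp(-\sigma^{-D}(\log(1/\sigma))^C)$, for some $C$ and all small $\sigma$.
\item[$(\mathrm A_1)$] $K\in\G$.
\item[$(\mathrm A_2)$] $f_0\in L^q(\R^D)$ for some $q>1$.
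\item[$(\mathrm A_3)$] $\al$ has a Lebesgue density $\alpha'$ and, for some $a,b>0$, one of the following holds:
\[
\E_0|X|^a<\infty\ \text{ and }\ \alpha'(\theta)\gtrsim(1+|\theta|)^{-b};\qquad
\E_0e^{|X|^a}<\infty\ \text{ and }\ \alpha'(\theta)\gtrsim e^{-|\theta|^b}.
\]
\end{itemize}
Inverse-gamma, gamma, log-normal and half-Cauchy laws for $\sigma$ satisfy $(\mathrm A_0)$. With a Student base measure, one fixed prior covers every density that satisfies $(\mathrm A_2)$ and has a moment of some positive order. No upper bound is imposed on the tails of $G$ or $\al$.

\begin{thm}\label{main}
Let $d\in[0,1)$ and $c>-d$, assume $(\mathrm A_0)$--$(\mathrm A_3)$, and let $\eps_n$ be given by \eqref{rate}. There is a finite constant $t$ such that
\begin{itemize}
\item[(i)] $\Pi\big(h(f_{F,\sigma},f_0)>\eps_n(\log n)^t\mid X^{(n)}\big)\to0$ in $P_0^n$-probability;
\item[(ii)] $\Pi\big(h(f_{F,\sigma},f_0)\vee n^{-1/2}<\eps_n(\log n)^{-t}\mid X^{(n)}\big)\to0$, uniformly over all data for which the posterior is defined.
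\end{itemize}
Assertion (ii) requires only $(\mathrm A_1)$.
\end{thm}

The two bounds match at the given $f_0$ and at every large sample size, however irregularly $\N$ grows. Neither is a worst-case statement over a class. The term $n^{-1/2}$ in (ii) matters only when $\eps_n$ is within a logarithmic factor of it.

When $V$ and $\Lambda$ follow power laws, the effects of tails and regularity add in the exponent.

\begin{cor}\label{power}
Under the assumptions of Theorem~\ref{main}, suppose that $V(\eps)=\eps^{-v}$ and $\Lambda(\eps)=\eps^{-1/\beta}$ up to logarithmic factors, with $v\ge0$ and $\beta\in(0,\infty]$. Then, up to logarithmic factors,
\[
\eps_n=n^{-1/(2+v+D/\beta)} .
\]
If $\beta<\infty$, the posterior mean $\bar f_n$ also satisfies $\eps_n/L\le h(\bar f_n,f_0)\le L\eps_n$ with probability tending to one.
\end{cor}

\section{Posterior rates for specific classes of densities}\label{sec:classes}

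Assumptions $(\mathrm A_0)$--$(\mathrm A_3)$ are in force throughout this section. The two theorems are proved in Subsection~\ref{app:classes}.

\subsection{Analytic densities and the nearly parametric rate}

A rate is \emph{nearly parametric} if it has the form $n^{-1/2}(\log n)^t$.

\begin{thm}\label{parametric}
The posterior contracts at a nearly parametric rate in the Hellinger metric if and only if $f_0$ satisfies {\rm(G1)} and {\rm(G2)} and $V(\eps)$ is bounded by a power of $\log(1/\eps)$ as $\eps\to0$. If $f_0$ satisfies {\rm(G3)}, the following are equivalent:
\begin{itemize}
\item[(a)] $f_0\in\G$;
\item[(b)] the Hellinger rate is nearly parametric;
\item[(c)] the $L^p$-rate is nearly parametric for some $p\in[1,\infty]$;
\item[(d)] the $L^p$-rate is nearly parametric for every $p\in[1,\infty]$.
\end{itemize}
\end{thm}

The conditions of~\cite{S} on all the ratios $f_0^{(j)}/f_0$, together with positivity and monotonicity, are thus replaced by one moment condition on the score, and that condition is necessary.

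Suppose that $D=1$ and that $f_0$ is monotone on each side of a bounded interval $[-b,b]$, as assumed in~\cite{S}. A set of measure $V(\eps)$ then misses at least the mass outside $[-b-V(\eps),\,b+V(\eps)]$, so that $P_0(|X|>b+V(\eps))\le\eps^2$. Hence a nearly parametric Hellinger rate forces sub-exponential tails.

\subsection{Sobolev-type classes}

\begin{thm}\label{sobolev}
Let $f_0$ satisfy {\rm(G3)} and let $0<\beta<\infty$. The following are equivalent, each for some value of $t$:
\begin{itemize}
\item[(a)] the posterior contracts at rate $n^{-\beta/(2\beta+D)}(\log n)^t$ in the Hellinger metric;
\item[(b)] it does so in the $L^1$-metric;
\item[(c)] $\tau_{f_0}(\lambda)+\omega_{f_0}(1/\lambda)=O(\lambda^{-2\beta}(\log\lambda)^t)$ as $\lambda\to\infty$.
\end{itemize}
\end{thm}

The smoothness conditions of~\cite{STG} imply (c), by Theorem~3 of that paper and Lemma~\ref{inverse} below. So every Pitman--Yor mixture attains the adaptive rate known for the Dirichlet process. For $\beta\ge1/2$ and $f_0\in C^1$, Lemma~\ref{halving} gives a simpler sufficient condition: $\sqrt{f_0}\in W^{\beta,2}$ and $\E_0|\nabla\log f_0|^{2\beta}<\infty$.

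\subsection{Examples}

Here $D=1$. Each rate comes from Corollary~\ref{power} and is exact in the Hellinger metric, up to a logarithmic factor.

\begin{example}
For the gamma density with shape $a>0$, we have $|\widehat{\sqrt{f_0}}(t)|^2\propto(1+4t^2)^{-(a+1)/2}$, so $\tau(\lambda)\asymp\lambda^{-a}$. Halving within a small distance $s$ occurs only for $x\lesssim s$, so $\omega(s)\lesssim s^a$. The rate is $n^{-a/(2a+2)}$. For the Laplace density, $\tau(\lambda)\asymp\lambda^{-3}$ and $\omega(s)=0$ for small $s$, and the rate is $n^{-3/8}$.
\end{example}

\begin{example}
Student's density with $\nu$ degrees of freedom satisfies (G1) and (G2), so $\Lambda(\eps)\le\ell$ by Lemma~\ref{inverse}. Since $V(\eps)\asymp\eps^{-2/\nu}$, the rate is $n^{-\nu/(2\nu+2)}$.
\end{example}

\begin{example}
For $f_0(x)=x^4\phi(x)/3$, both $f_0$ and $\sqrt{f_0}$ are entire and have Gaussian tails. The zero at the origin gives $\omega(s)\asymp s^5$, and the rate is $n^{-5/12}$. Thus the halving modulus cannot be omitted.
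\end{example}

\begin{example}
The Fej\'er--de la Vall\'ee-Poussin density $f_0(x)=2\sin^2(x/2)/(\pi x^2)$ is band-limited. Its tails give $V(\eps)\asymp\eps^{-2}$ and its double zeros give $\omega(s)\asymp s^3$. The derivative of $\sqrt{f_0}$ jumps by $O(1/|j|)$ at $2\pi j$. Hence second differences of $\sqrt{f_0}$ with step $y$ have squared $L^2$-norm $O(|y|^3)$, and $\tau(\lambda)\lesssim\lambda^{-3}$. The rate is $n^{-3/14}$.
\end{example}

\section{Prior and posterior estimates}\label{sec:PY}

\subsection{The Pitman--Yor process}

The first lemma says that a few atoms carry a fixed share of any weighted mass.

\begin{lem}\label{few}
There are constants $\eta\in(0,1]$ and $c_1,C>0$, depending only on $(c,d)$, with the following property. Let $\kappa:\R^D\to[0,1]$ be measurable, $k\ge1$ and $n\ge2$. With prior probability at least $1-n^Ce^{-c_1k}$, there is a set $J$ of at most $k$ indices such that
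\[
\sum_{j\in J}W_j\kappa(Z_j)\ge\eta\Big(\int\kappa\dd F-n^{-2}\Big).
\]
\end{lem}

\begin{proof}
If $d=0$, then $\E(\sum_{j>k}W_j)^c=2^{-k}$. So $\sum_{j>k}W_j\le n^{-2}$ with probability at least $1-n^{2c}2^{-k}$, and we take $J=\{1,\dots,k\}$.

Let $d>0$ and $c=0$. Then $F=\sum_js_j\delta_{Z_j}/T$, where the pairs $(s_j,Z_j)$ form a Poisson process with intensity $s^{-1-d}\dd s\,\al(\mathrm d\theta)$ and $T=\sum_js_j$. The positive products $s_j\kappa(Z_j)$ form a Poisson process with intensity $(\int\kappa^d\dd\al)\,s^{-1-d}\dd s$. We may assume that this intensity is not zero. In decreasing order, the products are then proportional to $\Gamma_j^{-1/d}$, where the $\Gamma_j$ are the arrival times of a unit Poisson process.

Given $\Gamma_k$, the ratios $(\Gamma_k/\Gamma_j)^{1/d}$, $j>k$, form a Poisson process on $(0,1)$ with intensity $\Gamma_k\,d\,s^{-1-d}\dd s$. Let $Y$ be their sum, and choose $x>0$ with $d\int_0^1(e^{xs}-1)s^{-1-d}\dd s=1/2$. Then $\E e^{xY}=\E e^{\Gamma_k/2}=2^k$, so $\Pb(Y>2k/x)\le e^{-k}$. The ratios with $j\le k$ sum to at least $k$. The claim follows with $\eta=(1+2/x)^{-1}$.

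For general $c>-d$, the law of $F$ is obtained from the previous one by a change of measure with density proportional to $T^{-c}$ \cite[Proposition~14]{PY}. The stable variable $T$ has all moments of order less than $d$, including negative ones. So $T^{-c}$ has a moment of some order greater than one, and H\"older's inequality completes the proof.
\end{proof}

The next lemma bounds the marginal likelihood by that of a finite mixture, with a diffuse component added to absorb outlying observations.

\begin{lem}\label{partition}
There is $C_0>0$, depending only on $(c,d)$, with the following property. Let $\sigma>0$, let $(p_1,\dots,p_N)$ be a probability vector and let $U_1,\dots,U_N$ be sets of positive $\al$-measure. Draw $z_j'\sim\al(\cdot\mid U_j)$ independently and put
\[
q':=\sum_{j=1}^Np_jK_\sigma(\cdot-z_j')+n^{-C_0-1}\,\al*K_\sigma .
\]
Then, for all $n\ge2$ and all $x_1,\dots,x_n$,
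\[
\int\prod_{i=1}^nf_{F,\sigma}(x_i)\dd\Pi(F)\ge(n+1)^{-(C_0+1)N}\prod_{j=1}^N\al(U_j)\ \E\prod_{i=1}^nq'(x_i).
\]
\end{lem}

\begin{proof}
The left side is a sum over the partitions $\pi$ of $\{1,\dots,n\}$, namely
\[
\sum_\pi\Pb(\pi)\prod_{B\in\pi}\int\prod_{i\in B}K_\sigma(x_i-\theta)\dd\al(\theta).
\]
If $\pi$ has $k$ blocks, of sizes $m_1,\dots,m_k$, then by~\cite{P95}, in terms of rising factorials,
\[
\Pb(\pi)=\frac{\prod_{i=1}^{k-1}(c+id)\prod_j(1-d)_{m_j-1}}{(c+1)_{n-1}}\ge n^{-C_0k}\,\frac{\prod_jm_j!}{n!}.
\]
The inequality uses $c+id\ge c+d>0$, $(1-d)_{m-1}\ge(1-d)\,m!/n^2$ and $(c+1)_{n-1}\le n!\,(en)^{|c|}$.

Expand $\prod_iq'(x_i)$ as a sum over labellings of the observations by $0,1,\dots,N$, where $0$ denotes the diffuse component. Let $n_j$ count the label $j$. A labelling defines a partition with at most $N+n_0$ blocks, in which the observations labelled $0$ are singletons. Since a multinomial probability is at most one, this partition satisfies
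\[
\Pb(\pi)\ge n^{-C_0(N+n_0)}\,n^{-n_0}\frac{\prod_{j\ge1}n_j!}{(n-n_0)!}\ge n^{-C_0N}\,(n^{-C_0-1})^{n_0}\prod_{j\ge1}p_j^{n_j}.
\]
Each partition comes from at most $(n+1)^N$ labellings. Restrict the integral for the block labelled $j\ge1$ to $U_j$, and sum over the labellings.
\end{proof}

\subsection{Spread of the posterior}

Introduce the latent locations $\theta_1,\dots,\theta_n$, which are i.i.d.\ from $F$ in the Bayesian model. Let $\theta_1^*,\dots,\theta_k^*$ be their distinct values, with multiplicities $n_1,\dots,n_k$. Given these, $F$ is independent of $(\sigma,X^{(n)})$. By \cite[Corollary~20]{P96}, it is a mixture of the $\delta_{\theta_j^*}$ and of a $\mathrm{PY}(c+kd,d,\al)$ process, with an independent vector of weights that is Dirichlet$(n_1-d,\dots,n_k-d,c+kd)$. We may therefore write
\[
F=\mu/T,\qquad \mu:=\sum_{j=1}^k\gamma_j\delta_{\theta_j^*}+\mu_0,\qquad T:=\mu(\R^D)\sim\mathrm{Gamma}(n+c).
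\]
Here the $\gamma_j\sim\mathrm{Gamma}(n_j-d)$ are independent of each other and of $(\zeta,\mu_0)$. Given $\zeta$, the measure $\mu_0$ is completely random with L\'evy intensity
\[
\zeta\,\Gamma(1-d)^{-1}s^{-1-d}e^{-s}\dd s\,\al(\mathrm d\theta).
\]
For $d=0$ we take $\zeta=c$, and for $d>0$ we take $\zeta/d\sim\mathrm{Gamma}(c/d+k)$. Indeed, the total mass of such a $\mu_0$ is $\mathrm{Gamma}(c+kd)$ and is independent of the normalized measure, which is $\mathrm{PY}(c+kd,d,\al)$ \cite[Proposition~21]{PY}.

Let $\mathcal C$ be the $\sigma$-field generated by the data, the latent locations, $\sigma$ and $\zeta$. Given $\mathcal C$, the measure $\mu$ has independent increments and mean $\bar\mu:=\sum_j(n_j-d)\delta_{\theta_j^*}+\zeta\al$.

By (G3), we can fix a power $R_n$ of $\log n$ such that
\begin{equation}\label{Rn}
\int_{|z|>R_n}K\le n^{-2}.
\end{equation}
Let $K^\flat$ be the normalized restriction of $K$ to $\{|z|\le R_n\}$, and put $f^\flat:=\mu*K_\sigma^\flat$. Partition $\R^D$ into a grid of cubes $Q$ of side $\sigma R_n$ and define
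\[
\mathcal S(w):=\sum_Q\min\{1,\bar\mu(Q)/w\},\qquad w\ge1.
\]

\begin{lem}\label{spread}
There is a factor $L_0$, depending only on $D$ and $d$, such that on the event $\bar\mu(\R^D)\le2n$, for every integrable $g\ge0$ and every $w\ge1$,
\begin{align*}
\Pb\big(h^2(f^\flat,g)\le\mathcal S(w)/L_0\mid\mathcal C\big)&\le e^{-\mathcal S(w)/L_0},\\
\Pb\big(\|f^\flat-g\|_1\le\sqrt w\,\mathcal S(w)/L_0\mid\mathcal C\big)&\le e^{-\mathcal S(w)/L_0}.
\end{align*}
\end{lem}

\begin{proof}
We argue conditionally on $\mathcal C$. Let $Q^*$ and $Q^{**}$ be the blocks of $3^D$ and $5^D$ cubes centred at $Q$.

$\bullet$ \emph{Selection of cubes}. Call $Q$ \emph{dominant} if $\bar\mu(Q)>0$ and no cube of $Q^{**}$ has $\bar\mu$-mass above $2\bar\mu(Q)$. From a non-dominant cube of positive mass, move to a cube of $Q^{**}$ with more than twice the mass, and repeat. Since $\bar\mu$ is finite, this ends at a dominant cube $Q_0$. At most $(4j+1)^D$ cubes reach $Q_0$ in $j$ steps, and each has mass at most $2^{-j}\bar\mu(Q_0)$. For $x\le2n$,
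\[
\sum_{j\ge0}(4j+1)^D\min\{1,2^{-j}x\}\le L\min\{1,x\}.
\]
So the dominant cubes contribute at least $\mathcal S(w)/L$ to $\mathcal S(w)$. Splitting the grid into $5^D$ residue classes, we find a family $\mathcal D$ of dominant cubes with disjoint blocks $Q^{**}$ that still contributes at least $\mathcal S(w)/L$.

$\bullet$ \emph{One cube}. For $Q\in\mathcal D$, we have $Y_Q:=\int_{Q^*}f^\flat=\int\kappa\dd\mu$ for a function $\kappa$ with $1_Q\le\kappa\le1_{Q^{**}}$. Hence the $Y_Q$ are independent. The cumulant of order $m$ of $Y_Q$ is
\[
(m-1)!\sum_j(n_j-d)\kappa(\theta_j^*)^m+\zeta\,\frac{\Gamma(m-d)}{\Gamma(1-d)}\int\kappa^m\dd\al .
\]
Put $v:=\bar\mu(Q)$ and $u:=v\vee1$. The variance is at least $(1-d)v$ and, by dominance, the first four cumulants are $O(v)$.

Let $\tilde f^\flat$ be an independent copy of $f^\flat$, with corresponding variables $\tilde Y_Q$, and let $\Delta:=Y_Q-\tilde Y_Q$. Then
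\[
\E\Delta^2\gtrsim v,\qquad \E\Delta^4\lesssim vu,\qquad \E|\Delta|\lesssim v\wedge\sqrt v=v/\sqrt u .
\]
Since $\E[\Delta^2;|\Delta|\le x\sqrt u]\le x\sqrt u\,\E|\Delta|\lesssim xv$, a small constant $x$ gives $\E[\Delta^2;|\Delta|>x\sqrt u]\gtrsim v$. By the Cauchy--Schwarz inequality, $\Pb(|\Delta|>x\sqrt u)\gtrsim v/u$. By Markov's inequality, $\Pb(Y_Q+\tilde Y_Q>x'u)\lesssim v/(x'u)$. For a large constant $x'$, the event
\[
E_Q:=\{|\Delta|>x\sqrt u,\ Y_Q+\tilde Y_Q\le x'u\}
\]
therefore has probability $\gtrsim v\wedge1$. On it, $(Y_Q^{1/2}-\tilde Y_Q^{1/2})^2\ge x^2/(2x')$.

$\bullet$ \emph{Summation}. Let $b_Q:=\sqrt{(u\wedge w)/w}\le1$ and $Z:=\sum_{Q\in\mathcal D}b_Q1_{E_Q}$. The blocks $Q^*$ are disjoint, so
\[
h^2(f^\flat,\tilde f^\flat)\gtrsim Z,\qquad \|f^\flat-\tilde f^\flat\|_1\gtrsim\sqrt w\,Z .
\]
Also $b_Q(v\wedge1)\ge\min\{1,v/w\}$, whence $\E Z\ge\mathcal S(w)/L$. Chernoff's bound gives $\Pb(Z\le\E Z/2)\le e^{-\E Z/8}$. Finally, for either metric $\rho$ and any $r$, we have $\Pb(\rho(f^\flat,g)\le r)^2\le\Pb(\rho(f^\flat,\tilde f^\flat)\le2r)$. The lemma follows.
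\end{proof}

\section{Approximation results and proof of Theorem~\ref{main}}\label{sec:proof}

\subsection{Approximation by finite mixtures}

Let $N_K(f,\eps)$ be the least $N$ such that $h(f_{F,\sigma},f)\le\eps$ for some $\sigma>0$ and some $F$ with $N$ atoms. In this subsection, the constants $C$ and $\eps_0>0$ and the factors $\ell$ depend only on the kernel.

\begin{thm}\label{approx}
Let $K\in\G$. For every density $f$ on $\R^D$ and every $\eps\le\eps_0$,
\[
N_K(f,C\eps)\le\ell\,\N_f(\eps)\qquad\text{and}\qquad\N_f(C\eps)\le\ell\,N_K(f,\eps).
\]
\end{thm}

Fix a real superkernel $S$ with $\hat S=1$ on $\{|t|\le2\}$ and $|S(x)|+|\nabla S(x)|\lesssim e^{-c_2|x|^{1/2}}$ for some $c_2>0$. One can take for $\hat S$ an even, compactly supported cut-off function of Gevrey order two \cite[Sections~1.3--1.4]{H}.

\begin{lem}\label{direct}
Let $K$ satisfy {\rm(G1)} and {\rm(G3)}. Let $f$ be a density, $\eps\le\eps_0$ and $\lambda>0$. Let $w\ge0$ be an integrable function with $\hat w=0$ outside $\{|t|\le2\lambda\}$, and let $A$ be a set of finite measure. Suppose that
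\[
h(w,f)\le\eps,\qquad\omega_f(1/\lambda)\le\eps^2,\qquad\int_{A^c}f\le\eps^2 .
\]
Then $h(f_{F,\sigma},f)\le C\eps$ for some $\sigma$ with $\log(4/\eps)\le1/(\sigma\lambda)\le\ell$ and some probability measure $F$ supported on at most $\ell|A|\lambda^D$ points of $A$.
\end{lem}

\begin{rmk}\label{square}
If $\tau_f(\lambda)\le\eps^2$, a suitable $w$ exists. Let $u$ be the $L^2$-projection of $\sqrt f$ on the frequencies $|t|\le\lambda$ and take $w=u^2$. Then $h(w,f)\le\|u-\sqrt f\|_2\le\eps$.
\end{rmk}

\begin{proof}[Proof of Lemma~\ref{direct}]
$\bullet$ \emph{Exact deconvolution}. Let $b:=a\wedge\frac13$, with $a$ as in (G3). The norm $\|u\|_*:=\int e^{|x|^b}|u(x)|\dd x$ is submultiplicative under convolution. By dominated convergence, $\|S-S*K_\xi\|_*\to0$ as $\xi\to0$. Fix $\xi\le1$ for which this norm is at most $1/7$, and put
\[
\Psi:=\sum_{j\ge1}(S-S*K_\xi)^{*j},\qquad\text{so that}\qquad\|\Psi\|_*\le1/6 .
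\]
Let $s:=\lambda^{-1}(2\log(4/\eps))^{-1/b}$, $\sigma:=\xi s$ and $g:=w+\Psi_s*w$. On the support of $\hat w$ we have $\widehat{S_s}=1$, hence $1+\widehat{\Psi_s}=1/\widehat{K_\sigma}$. Therefore
\[
g*K_\sigma=w,\qquad\|g\|_1\lesssim1,\qquad\int_{|y|>1/\lambda}|\Psi_s(y)|\dd y\le\eps^2 .
\]

$\bullet$ \emph{Positivity}. Since $\|\Psi_s\|_1\le1/6$,
\[
|g-w|(x)\le w(x)+e(x),\qquad e(x):=\int|\Psi_s(y)|\,[w(x-y)-6w(x)]^+\dd y .
\]
For $|y|\le1/\lambda$, Lemma~\ref{halving}(i) gives $\int[w(x-y)-6w(x)]^+\dd x\lesssim\eps^2$. For the other $y$, this integral is at most $\|w\|_1\le4$. Thus $\int e\lesssim\eps^2$. Moreover, $-e\le g\le2w+e$ and $\int_{A^c}w\le4\eps^2$. The function $g_0:=g^+1_A$ therefore satisfies $\|g-g_0\|_1\lesssim\eps^2$.

$\bullet$ \emph{Discretization}. Lemma~\ref{band} provides $\tilde K$ with $\|\tilde K-K\|_1\le\eps^2$ and with Fourier transform supported in $\{|t|\le\ell\}$. For each $x$, the Fourier transform of $\theta\mapsto g(\theta)\tilde K_\sigma(x-\theta)$ is supported in the ball of radius $m:=2\lambda+\ell/\sigma\le\ell\lambda$.

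Let $U$ be uniform on $[0,1/m)^D$, and let $\nu$ put mass $m^{-D}$ at each point of the lattice $U+m^{-1}\mathbb Z^D$. By Poisson summation and Fubini's theorem, almost surely $(g\nu)*\tilde K_\sigma=g*\tilde K_\sigma$ almost everywhere. The mean of $\nu$ is Lebesgue measure. By Markov's inequality, we can thus fix $U$ so that, in addition,
\[
\nu(A)\le4|A|,\qquad\int|g-g_0|\dd\nu\le4\|g-g_0\|_1,\qquad\int|g|\dd\nu\le4\|g\|_1 .
\]
The measure $g_0\nu$ is non-negative and has at most $4|A|m^D$ atoms, all in $A$. Furthermore,
\[
\|(g_0\nu)*K_\sigma-w\|_1\le\int|g-g_0|\dd\nu+\eps^2\Big(\int|g|\dd\nu+\|g\|_1\Big)\lesssim\eps^2 .
\]
So $h((g_0\nu)*K_\sigma,f)\lesssim\eps$. For $\eps_0$ small, $g_0\nu$ is not zero, and normalizing it at most doubles this distance.
\end{proof}

\begin{lem}\label{inverse}
Let $K$ be a density that satisfies {\rm(G1)} and {\rm(G2)} and has a moment of some positive order. Let $p$ be any mixture of densities $K_{\sigma'}(\cdot-\theta)$ with $\sigma'\ge\sigma$. If $f$ is a density with $h(f,p)\le\eps\le\eps_0$, then $\Lambda_f(C\eps)\le\ell/\sigma$.
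\end{lem}

\begin{proof}
$\bullet$ \emph{Reduction to the Gaussian kernel}. By Lemmas~\ref{band} and~\ref{halving}(ii), the density $K$ meets the conditions on $f$ in Lemma~\ref{direct} with some $\lambda\le\ell$. Applying that lemma with the kernel $\phi$, we get $h(K,F_1*\phi_s)\lesssim\eps$ for some $F_1$ and some $s\ge1/\ell$. By convexity of $h^2$, the density $p$ is within $O(\eps)$ of a mixture of isotropic normal densities with standard deviations at least $s\sigma$. Such a mixture can be written as $q=F_2*\phi_{s\sigma}$. After rescaling, we may assume that $q=F_2*\phi$ and $h(f,q)\lesssim\eps$, and we must prove $\Lambda_f(C\eps)\le\ell$.

$\bullet$ \emph{Fourier tail}. Let $X=\theta+Z$ with independent $\theta\sim F_2$ and $Z\sim\phi$. Let $\partial$ be the derivative in the $m$th coordinate, and put $W:=Z_m+iZ'$ with $Z'$ an independent standard normal variable. The usual representation of the Hermite polynomials gives $(\partial^jq/q)(X)=(-1)^j\E[W^j\mid X]$. For $j\le k$, Jensen's inequality then yields $|\partial^jq/q|(X)\le\E[|W|^{2k}\mid X]^{j/(2k)}$. By Fa\`a di Bruno's formula, with $\pi$ ranging over the partitions of $\{1,\dots,k\}$,
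\[
|\partial^k\sqrt q|(x)\le\sqrt{q(x)}\sum_\pi(\#\pi)!\prod_{B\in\pi}\Big|\frac{\partial^{\#B}q}{q}(x)\Big|\le k^k\sqrt{q(x)}\ \E[|W|^{2k}\mid X=x]^{1/2}.
\]
Here we used that there are at most $k^k$ ordered partitions. Since $\E|W|^{2k}=2^kk!$, it follows that $\|\partial^k\sqrt q\|_2^2\le(2k^3)^k$. Plancherel's theorem gives $\tau_q(\lambda)\le D(2Dk^3/\lambda^2)^k$. Take $k=\lceil\log(4/\eps)\rceil$ and $\lambda^2=2e^2Dk^3$. Then $\tau_f(\lambda)^{1/2}\le\tau_q(\lambda)^{1/2}+h(f,q)\lesssim\eps$.

$\bullet$ \emph{Halving}. By convexity, for $|y|\le1/\ell$,
\[
\int[q-\tfrac32q(\cdot+y)]^+\le\int[\phi-\tfrac32\phi(\cdot+y)]^+\le\Pb\big(Z\cdot y+|y|^2/2>\log\tfrac32\big)\le\eps^2 .
\]
Lemma~\ref{halving}(i) now gives $\omega_f(1/\ell)\lesssim\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{approx}]
The first inequality follows from Lemma~\ref{direct} and Remark~\ref{square}, with $\lambda=\Lambda_f(\eps)$ and $|A|=V_f(\eps)$. For the second, let $F$ have $N$ atoms and $h(f_{F,\sigma},f)\le\eps$. By (G3), the balls of radius $\ell\sigma$ around the atoms hold all but $\eps^2$ of the mass of $f_{F,\sigma}$, hence all but $4\eps^2$ of the mass of $f$. So $V_f(2\eps)\le\ell N\sigma^D$, and Lemma~\ref{inverse} completes the proof.
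\end{proof}

\subsection{The upper bound}

Assume $(\mathrm A_0)$--$(\mathrm A_3)$, and let $m_n$ be the marginal density of the data under the prior.

\begin{lem}\label{evidence}
There is a sequence $H_n=Ln\eps_n^2\ge(\log n)^2$ such that $m_n(X^{(n)})\ge e^{-H_n}\prod_if_0(X_i)$ with $P_0^n$-probability tending to one.
\end{lem}

\begin{proof}
By $(\mathrm A_3)$, there is $a_n\to\infty$ with $P_0(|X|>a_n)\le n^{-2}$ and $\alpha'\ge e^{-L}$ on $\{|\theta|\le2a_n\}$. By $(\mathrm A_2)$, $P_0(f_0(X)>n^C)\le n^{-2}$ for some $C$. The event $\Omega_n$ that $|X_i|\le a_n$ and $0<f_0(X_i)\le n^C$ for all $i$ thus has probability tending to one.

Let $A$ be the part of an optimal set for $V(2\eps_n)$ that lies in $\{|x|\le a_n\}$. Apply Lemma~\ref{direct} with this $A$, $\eps=4\eps_n$ and $\lambda=\Lambda(2\eps_n)$. By \eqref{basic} and $V(2\eps_n)\ge V(1/2)$, we obtain $p=\sum_{j\le N}p_jK_\sigma(\cdot-z_j)$ with
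\[
h(p,f_0)\lesssim\eps_n,\qquad|z_j|\le a_n,\qquad N\vee\sigma^{-D}\le Ln\eps_n^2,\qquad\sigma\to0 .
\]
Let $U_j$ be the ball of radius $\sigma/n$ around $z_j$ and let $I:=[\sigma,\sigma(1+1/n)]$. Then $\al(U_j)\ge e^{-L}$ and $G(I)\ge e^{-Ln\eps_n^2}$.

Draw $\sigma'\sim G(\cdot\mid I)$ and form $q'$ as in Lemma~\ref{partition}, with bandwidth $\sigma'$. Write $\E'$ for the expectation over $\sigma'$ and the $z_j'$. By that lemma and Jensen's inequality,
\begin{equation}\label{jensen}
\log\frac{m_n(X^{(n)})}{\prod_if_0(X_i)}\ge-Ln\eps_n^2+2\E'\sum_i\log(1+y_i),\qquad y_i:=\sqrt{q'/f_0}\,(X_i)-1 .
\end{equation}
Conditions (G2) and (G3) give $\int(1+|x|)|\nabla K|<\infty$. Hence $\|q'-p\|_1\lesssim1/n$ and $h(q',f_0)\lesssim\eps_n$. It follows that
\[
\E_0y_i^2\lesssim\eps_n^2,\qquad|\E_0y_i|=\tfrac12\Big|\int q'-1-h^2(q',f_0)\Big|\lesssim\eps_n^2 .
\]
On $\Omega_n$, the diffuse component of $q'$ ensures $1+y_i\ge e^{-L}$, and then $-\log(1+y_i)\le-y_i+4Ly_i^2$. The last term of \eqref{jensen} is therefore at least $-\E'(2|\sum_iy_i|+8L\sum_iy_i^2)$ on $\Omega_n$. Since $n\eps_n^2\gtrsim1$, the absolute value of this bound has $P_0^n$-expectation at most $Ln\eps_n^2$. Apply Markov's inequality, at the price of another factor $\log n$.
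\end{proof}

\begin{prop}\label{upper}
There is a sequence $\delta_n$ with $\eps_n\le\delta_n\le L\eps_n$ such that the following holds along those $n$ for which $\delta_n\le1/2$. There are numbers $\sigma_n>0$ with
\begin{equation}\label{sigman}
V(\delta_n)\,\sigma_n^{-D}\le Ln\eps_n^2
\end{equation}
such that, with $P_0^n$-probability tending to one,
\[
\Pi\big(\sigma<\sigma_n\ \text{ or }\ h(f_{F,\sigma},f_0)>C\delta_n\mid X^{(n)}\big)\le1/n .
\]
\end{prop}

\begin{proof}
With $\eta$ and $c_1$ from Lemma~\ref{few}, put
\[
\eta':=\eta/64,\qquad k:=\lceil4H_n/c_1\rceil,\qquad M:=k\lceil(2/\eta')\log n\rceil,\qquad\delta_n^2:=L_1M/n,
\]
where $L_1\ge\log n$ is the factor of Lemma~\ref{entropy}. If $\delta_n\le1/2$, then $M\le n$.

$\bullet$ \emph{A critical radius}. Let $r_*$ be the infimum of the radii for which some $M$ balls hold $P_0$-mass at least $1-\delta_n^2$. It is finite, and it is positive because $P_0$ has a density. Let $r:=2r_*/3$. Some union $B$ of $M$ balls of radius $2r$ then has $P_0(B^c)\le\delta_n^2$. Put $\sigma_n:=r/(2R_n)$, with $R_n$ as in \eqref{Rn}. Since $V(\delta_n)\le|B|\lesssim Mr^D$, inequality \eqref{sigman} holds.

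We claim that there is a set $A$ with $m:=P_0(A)>\delta_n^2$ such that
\begin{equation}\label{diffuse}
P_0(A\cap U)\le\eta'm\quad\text{for every union $U$ of $k$ balls of radius $r$.}
\end{equation}
Start from $A=\R^D$ and, as long as \eqref{diffuse} fails, remove from $A$ an offending $U$. During the first $M/k$ removals the remaining mass exceeds $\delta_n^2$, because $r<r_*$. But $M/k$ removals would leave mass at most $(1-\eta')^{M/k}\le n^{-2}$. So the procedure stops earlier, which proves the claim.

$\bullet$ \emph{A test against $\sigma<\sigma_n$}. Let $\Phi_1$ reject in either of two cases: $A$ contains fewer than $nm/2$ observations; or $A\cap U$ contains at least $4\eta'nm$ observations, for some union $U$ of at most $k$ balls of radius $r$ centred at observations. Condition on the centres, and use \eqref{diffuse}, the bound $k\le2\eta'nm$ and Chernoff's inequality. This gives
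\[
\E_0\Phi_1\le e^{-nm/8}+n^ke^{-\eta'nm/3}\to0 .
\]
Let $\sigma<\sigma_n$ and $f=f_{F,\sigma}$. If $\int_Af\le m/4$, then $\E_f(1-\Phi_1)\le e^{-nm/12}$.

Suppose instead that $\int_Af>m/4$, and that $F$ satisfies the conclusion of Lemma~\ref{few} for $\kappa(\theta):=\int_AK_\sigma(x-\theta)\dd x$. Let $U'$ be the union of the balls of radius $r/2\ge\sigma R_n$ around the atoms $Z_j$, $j\in J$. Then
\[
\int_{A\cap U'}f\ge\eta(m/4-n^{-2})-n^{-2}\ge8\eta'm .
\]
Each of these balls that contains an observation lies in the ball of radius $r$ around that observation. So $\E_f(1-\Phi_1)\le e^{-\eta'nm}$. Since $F$ and $\sigma$ are independent,
\[
\int_{\sigma<\sigma_n}\E_{f_{F,\sigma}}(1-\Phi_1)\dd\Pi\le n^Ce^{-c_1k}+e^{-\eta'n\delta_n^2}\le2e^{-3H_n}.
\]

$\bullet$ \emph{A test for $\sigma\ge\sigma_n$}. Collapse $B^c$ to one point, and let $\bar h$ be the Hellinger distance between the resulting laws. We have $\bar h^2(f,f')\le2\int_B|f-f'|$. By Lemma~\ref{entropy}, the mixtures with $\sigma\ge\sigma_n$ are covered by $e^{n\delta_n^2}$ balls of $\bar h$-radius $\sqrt{8/n}\le\delta_n$. By the Le Cam--Birg\'e theorem \cite[Section~7]{GGV}, such a covering yields a test $\Phi_2$ of $f_0$ against the members with $\bar h(f,f_0)\ge C\delta_n$ whose errors of both kinds are at most $e^{-n\delta_n^2}$. Moreover,
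\[
\int_{B^c}(\sqrt f-\sqrt{f_0})^2\le\int_{B^c}f+P_0(B^c)\le2\Big[\Big(\int_{B^c}f\Big)^{1/2}-P_0(B^c)^{1/2}\Big]^2+3\delta_n^2 .
\]
Hence $h^2(f,f_0)\le2\bar h^2(f,f_0)+3\delta_n^2$.

$\bullet$ \emph{Conclusion}. Let $\mathcal B$ be the set in the statement, with $C$ large. Let $\Phi:=\Phi_1\vee\Phi_2$, and let $\mathcal E$ be the event of Lemma~\ref{evidence}. By Fubini's theorem,
\[
\E_0\big[\Pi(\mathcal B\mid X^{(n)})(1-\Phi)1_{\mathcal E}\big]\le e^{H_n}\int_{\mathcal B}\E_{f_{F,\sigma}}(1-\Phi)\dd\Pi\le3e^{-2H_n}=o(1/n).
\]
Since $\E_0\Phi\to0$ and $P_0^n(\mathcal E)\to1$, the claim follows from Markov's inequality.
\end{proof}

\subsection{The lower bound}

\begin{prop}\label{lower}
Let $K\in\G$ and let $f_0$ be any density. There is a factor $L_2$ such that, for all large $n$, all data and all $r\in[n^{-1/2},\eps_0]$:
\begin{itemize}
\item[(i)] if $\N(L_2r)>L_2nr^2$, then $\Pi(h(f_{F,\sigma},f_0)\le r\mid X^{(n)})\lesssim1/\log n$;
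\item[(ii)] if $L_2r\le1$, then $\Pi(\|f_{F,\sigma}-f_0\|_1\le r,\ \sigma^{-D}>L_2nr^2\mid X^{(n)})\lesssim1/\log n$.
\end{itemize}
\end{prop}

\begin{proof}
Use the representation $F=\mu/T$. Given the data and the latent locations, both $T$ and $\bar\mu(\R^D)$ have mean $n+c$ and variance $O(n)$. Discarding an event of posterior probability $O(1/\log n)$, we may assume that $|T-n|\le\sqrt n\log n$ and $\bar\mu(\R^D)\le2n$. Note also that $\|f^\flat/T-f_{F,\sigma}\|_1\le2n^{-2}$.

In case (i), put $s:=9L_0nr^2(\log n)^2$ and $w:=1$. The event under study implies
\[
h^2(f^\flat,nf_0)\le(3\sqrt n\,r\log n)^2=s/L_0 .
\]
In case (ii), put $s:=9L_0^2nr^2(\log n)^4$ and $w:=n/(s(\log n)^2)$, which is at least one if $L_2$ is large. The event under study implies
\[
\|f^\flat-nf_0\|_1\le3nr\log n=\sqrt w\,s/L_0 .
\]
In both cases, Lemma~\ref{spread} shows that the part of the event where $\mathcal S(w)\ge s$ has probability at most $e^{-s/L_0}\le1/n$.

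Suppose then that $\mathcal S(w)<s$. Fewer than $s$ cubes have $\bar\mu(Q)\ge w$, and the other cubes have total $\bar\mu$-mass at most $ws$. By Markov's inequality, their $\mu$-mass is at most $ws\log n$, except with probability $1/\log n$. Let $A$ be the union of the blocks $Q^*$ with $\bar\mu(Q)\ge w$. Then
\[
|A|\le s(3\sigma R_n)^D\le Lnr^2\sigma^D,\qquad\int_{A^c}f_{F,\sigma}\le\frac{2ws\log n}{n}+n^{-2}.
\]

In case (i), this gives $P_0(A^c)^{1/2}\le Lr$, so $V(Lr)\le Lnr^2\sigma^D$. Lemma~\ref{inverse} gives $\Lambda(Cr)\le L/\sigma$. The bandwidth cancels in the product, and $\N(Lr)\le Lnr^2$. For $L_2$ large this contradicts the hypothesis, so the remaining event is empty.

In case (ii), $P_0(A^c)\le r+2/\log n+n^{-2}\le1/4$. So $V(1/2)\le Lnr^2\sigma^D$, and again the remaining event is empty for $L_2$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Assertion (i) follows from Proposition~\ref{upper} when $\delta_n\le1/2$. Otherwise it is trivial, because $h\le\sqrt2\le3\delta_n$.

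For (ii), put $r:=\eps_n/(2L_2)$ and choose $t$ with $(\log n)^t\ge2L_2$. If $r<n^{-1/2}$, the event in (ii) is empty. Otherwise, by \eqref{basic},
\[
\N(L_2r)=\N(\eps_n/2)>n\eps_n^2/4\ge L_2nr^2,
\]
and Proposition~\ref{lower}(i) applies.
\end{proof}

\section{Appendix}

\subsection{Proof of Corollary~\ref{power}}

The formula for $\eps_n$ follows from \eqref{rate}. In particular $\delta_n\to0$. Work on the event of Proposition~\ref{upper}. By convexity, $h^2(\bar f_n,f_0)\le C\delta_n^2+2/n\le L\eps_n^2$.

The posterior mean conditional on $\sigma\ge\sigma_n$ is a mixture of the kind considered in Lemma~\ref{inverse}. Its distance from $f_0$ is at most $r:=h(\bar f_n,f_0)+2n^{-1/2}$. That lemma and \eqref{sigman} give $V(\delta_n)\Lambda(Cr)^D\le Ln\eps_n^2$, and therefore
\[
\eps_n^{-v}r^{-D/\beta}\le L\eps_n^{-v-D/\beta}.
\]
For $\beta<\infty$ this yields $r\ge\eps_n/L$. Since $\sqrt n\,\eps_n$ then grows like a power of $n$, the term $2n^{-1/2}$ is negligible.\qed

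\subsection{Proofs of Theorems~\ref{parametric} and~\ref{sobolev}}\label{app:classes}

$\bullet$ \emph{Hellinger metric}. Let $\gamma\in(0,1/2]$. By Theorem~\ref{main}, the posterior contracts at a rate $Ln^{-\gamma}$ if and only if $\eps_n\le Ln^{-\gamma}$. This is equivalent to
\begin{equation}\label{growth}
\N(\eps)\le\ell\,\eps^{2-1/\gamma}\qquad\text{for small }\eps .
\end{equation}
Indeed, \eqref{growth} gives the bound on $\eps_n$ directly. Conversely, suppose that $\eps_n\le r_n:=n^{-\gamma}(\log n)^t$. Given $\eps$, take the least large $n$ with $2r_n\le\eps$. Then $r_n\asymp\eps$, and $\N(\eps)\le4nr_n^2$ by \eqref{basic}, which is \eqref{growth}.

$\bullet$ \emph{$L^1$-metric}. Let $f_0$ satisfy (G3), so that $V(1/2)\le V(\eps)\le\ell$. We show that $L^1$-contraction at a rate $Ln^{-\gamma}$ implies \eqref{growth}. It implies Hellinger contraction at a rate $Ln^{-\gamma/2}$. Hence $\eps_n\le Ln^{-\gamma/2}$ and $\N(\eps)\le\eps^{-C}$.

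By Theorem~\ref{main}(i) and Proposition~\ref{lower}(ii), for every large $n$ there is a mixture with $h(f_{F,\sigma},f_0)\le L\eps_n$ and $\sigma^{-D}\le Ln^{1-2\gamma}$. By Lemma~\ref{inverse}, for some factor $L_3$,
\[
\N(L_3\eps_n)\le Ln^{1-2\gamma}.
\]
Given a small $\eps$, put $\eps':=\eps(\log(1/\eps))^{-C'}$ and $n:=\lceil\N(\eps')/\eps'^2\rceil$. Then $\eps_n\le\eps'$. For $\eps$ small we have $\eps'\ge\eps^2$, so $\log n\lesssim\log(1/\eps)$ with a constant independent of $C'$. We can therefore fix $C'$ so that $L_3\eps_n\le\eps$. This gives
\[
\N(\eps)\le\ell\,\big(\N(\eps')/\eps'^2\big)^{1-2\gamma}.
\]
Let $U(x):=\log^+[\N(e^{-x})e^{-x(1/\gamma-2)}]$. For large $x$ we have shown that
\[
U(x)\le C\log x+(1-2\gamma)\,U(x+C'\log x),\qquad U(x)\lesssim x .
\]
For large $x$, the $j$th iterate of $x\mapsto x+C'\log x$ is at most $(1+\gamma)^jx$. As $(1-2\gamma)(1+\gamma)<1$, iteration gives $U(x)\lesssim\log x$, which is \eqref{growth}.

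Take $\gamma=\beta/(2\beta+D)$. Under (G3), condition \eqref{growth} reads $\Lambda(\eps)\le\ell\eps^{-1/\beta}$, which is condition (c) of Theorem~\ref{sobolev}. Since $\|f-f_0\|_1\le2h(f,f_0)$, that theorem is proved.

$\bullet$ \emph{The case $\gamma=1/2$}. Now \eqref{growth} says that $V(\eps)\le\ell$ and $\Lambda(\eps)\le\ell$. We show that the second bound is equivalent to (G1) and (G2) for $f_0$. Sufficiency is Lemma~\ref{inverse} with $K=p=f=f_0$.

Conversely, let $\tau(\lambda)+\omega(1/\lambda)\lesssim e^{-\lambda^a}$ for some $a>0$. Then $u:=\sqrt{f_0}$ has a smooth version. From $\hat f_0=(2\pi)^{-D}\hat u*\hat u$ and the Cauchy--Schwarz inequality, $|\hat f_0(t)|\le2\tau(|t|/2)^{1/2}$. This gives (G1).

For small $s$, write $\nabla u=\nabla(S_s*u)+e_1$, so that $\|e_1\|_2^2\lesssim\int_{|t|>1/s}|t|^2|\hat u|^2$. With $C_1:=\sqrt2\,\|\nabla S\|_1$,
\[
|\nabla(S_s*u)|\le C_1u/s+e_2,\qquad e_2(x):=\frac1s\int|\nabla S(z)|\,[u(x-sz)-\sqrt2\,u(x)]^+\dd z .
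\]
By Minkowski's inequality, $\|e_2\|_2\le s^{-1}\int|\nabla S(z)|\,\omega(s|z|)^{1/2}\dd z$. Split this integral at $|z|=s^{-1/2}$ and use $\omega\le1$. We find $\|e_1\|_2+\|e_2\|_2\lesssim\exp(-s^{-a'})$ for some $a'>0$. On the set where $|\nabla u|>2C_1u/s$, we have $u\lesssim|e_1|+e_2$. Therefore
\[
P_0(|\nabla\log f_0|>4C_1/s)\lesssim\exp(-2s^{-a'}),
\]
which gives (G2). This proves the first assertion of Theorem~\ref{parametric} and the equivalence of (a) and (b).

$\bullet$ \emph{$L^p$-metrics}. Under (G3), some ball $B$ of radius $L$ has $P_0(B^c)\le1/n$. Hence
\[
\|f-f_0\|_1=2\int(f_0-f)^+\le2|B|^{1-1/p}\|f-f_0\|_p+2/n .
\]
So (c) gives a nearly parametric $L^1$-rate, and then (b) by the second step.

If (a) and (b) hold, then $n\eps_n^2\le L$, and \eqref{sigman} gives $\sigma_n\ge1/L$. For $\sigma\ge\sigma_n$, Fourier inversion yields
\[
\|f_{F,\sigma}-f_0\|_\infty\lesssim\lambda^D\|f_{F,\sigma}-f_0\|_1+\sigma_n^{-D}\int_{|t|>\sigma_n\lambda}|\hat K|+\int_{|t|>\lambda}|\hat f_0| .
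\]
By (G1), the last two terms are at most $1/n$ when $\lambda$ is a suitable power of $\log n$. Proposition~\ref{upper} now gives (d) for $p=1$ and $p=\infty$, and interpolation gives the other cases. Clearly (d) implies (c).\qed

\subsection{Auxiliary results}

\begin{lem}\label{band}
Let $K$ be a density that satisfies {\rm(G1)} and has a moment of some positive order. For every $\eps\le1/2$ there is an integrable $w\ge0$ with $\|w-K\|_1\le\eps^2$ and $\hat w=0$ outside $\{|t|\le\ell\}$.
\end{lem}

\begin{proof}
Take $a\in(0,1]$ for which (G1) holds and $\int|x|^aK<\infty$. Let $\chi_0\ge0$ be a Schwartz function with $\chi_0(0)=1$ whose Fourier transform is supported in the unit ball. Put $\chi(x):=\chi_0(sx)$, where $s\le1$ is a small multiple of $\eps^{2/a}$, so that $\int K|\chi-1|\le\eps^2/2$.

Let $K^\lambda$ be the inverse Fourier transform of $\hat K1_{\{|t|\le\lambda\}}$. By the Cauchy--Schwarz inequality, $\rho:=\|K^\lambda-K\|_\infty\lesssim e^{-\lambda^a/4}$. The function $w:=(K^\lambda+\rho)\chi$ is non-negative and has no frequencies above $\lambda+1$. Finally, $\|w-K\|_1\le2\rho\int\chi+\eps^2/2\le\eps^2$ for some $\lambda\le\ell$.
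\end{proof}

\begin{lem}\label{halving}
(i) Let $1\le b<b'$. For integrable $g_1,g_2\ge0$ and every $y$,
\[
\int[g_1-b'g_1(\cdot+y)]^+\le C(b,b')\Big\{h^2(g_1,g_2)+\int[g_2-bg_2(\cdot+y)]^+\Big\}.
\]
(ii) If $f$ is a continuously differentiable density, then $\omega_f(s)\le2\int_{\{f>0\}}[s|\nabla\log f|-\log2]^+f$.
\end{lem}

\begin{proof}
(i) Let $v_i:=[\sqrt{g_i}-\sqrt{bg_i(\cdot+y)}]^+$. Where $g_1>b'g_1(\cdot+y)$, we have $(1-\sqrt{b/b'})\sqrt{g_1}\le v_1$. Also $\|v_1\|_2\le\|v_2\|_2+(1+\sqrt b)\,h(g_1,g_2)$ and $v_2^2\le[g_2-bg_2(\cdot+y)]^+$.

(ii) Differentiating $z\mapsto2^zf(x+zy)$ on $[0,1]$ gives
\[
f(x)-2f(x+y)\le2\int_0^1\big[|y||\nabla f|-f\log2\big]^+(x+zy)\dd z .
\]
Integrate the positive part over $x$, and note that $\nabla f=0$ wherever $f=0$.
\end{proof}

\begin{lem}\label{entropy}
Let $K\in\G$. There is a factor $L_1$, depending only on $K$, with the following property. Let $\sigma_0>0$ and let $B$ be a union of $M\le n$ balls of radius $4R_n\sigma_0$. Then the restrictions to $B$ of the mixtures $f_{F,\sigma}$ with $\sigma\ge\sigma_0$ are covered by $e^{L_1M}$ balls of radius $2/n$ in $L^1(B)$.
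\end{lem}

\begin{proof}
By (G1) and the Cauchy--Schwarz inequality, $\int|t|^j|\hat K(t)|\dd t\le(Cj)^{Cj}$ for $j\ge1$. The directional derivatives of order $j$ of $f_{F,\sigma}$ are therefore at most $\sigma_0^{-D-j}(Cj)^{Cj}$.

Take $j:=\lceil3\log n\rceil$ and a grid of cubes of diameter $\sigma_0e^{-1}(Cj)^{-C}$. At most $LM$ cubes meet $B$. On each of them, $f_{F,\sigma}$ is within $\sigma_0^{-D}n^{-3}$ of a Taylor polynomial of degree less than $j$. Since $|B|\le LM\sigma_0^D$, every restriction is within $1/n$, in $L^1(B)$, of one fixed linear space of dimension at most $LM$. The ball of radius $2$ in that space is covered by $(1+4n)^{LM}$ balls of radius $1/n$.
\end{proof}

\end{document}
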